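# On the Polynomial Complexity of Newton's Method with Random Step Lengths for Convex Polynomials of Fixed Degree

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

At a point with positive definite Hessian, an affine invariant rule that uses only the gradient and the Hessian must follow the Newton direction. This paper shows that the remaining freedom, the step length, suffices for a polynomial iteration bound on convex polynomials of fixed degree $d$ in $n\ge2$ variables. The line search step is shortened by a random factor whose distribution depends only on $n$. From any starting point with positive definite Hessian, and in exact arithmetic, the optimality gap is then reduced by a factor $\varepsilon$ within an expected number of $n^{O(d^3)}\log(2/\varepsilon)+O_d(n\log(1+\log R))$ steps. Here $R$ is an affine invariant measure of the degeneracy of the initial Hessian. No self-concordance is assumed, and the Hessian is not regularized. The same randomization gives a polynomial iteration bound for the ordinary barrier method with such an objective, over any bounded convex set with a self-concordant barrier.

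**Key words:** Affine invariance, Newton direction, convex polynomial, random step length, interior-point method.

## 1 Introduction

The theory of interior-point methods rests on a global estimate for Newton's method whose constants do not depend on the coordinates [11]. This estimate requires self-concordance, which already fails for $x^4$.

Motivated by this theory, Dai, Jarre, and Lieder [4] asked which descent directions are affine invariant. Given the gradient and a positive definite Hessian at one point, only multiples of the Newton direction qualify. For a singular Hessian there is, in general, none. Hence an affine invariant second order method without memory can choose nothing but its step length. Can this choice yield a polynomial iteration bound beyond self-concordance? Convex polynomials are a natural test, since their Hessians may be singular at points along the way, including the minimizer.

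Line searches alone do not guarantee convergence of Newton's method for strictly convex functions [6]. The affine invariant linear rate in [8] requires stability of the Hessian, and the linearly convergent methods for convex quartics in [10] regularize the Newton model. A cubic polynomial is compatible with a barrier for its region of convexity, so that the classical theory applies there [14]. For general convex polynomials over polyhedra, polynomial time solvability was established by Slot, Steurer, and Wiedmer [12] with the ellipsoid method. We are not aware of an earlier polynomial bound for the unmodified Newton direction on general convex polynomials, even of degree four.

The question is answered affirmatively for every fixed degree. Let $T$ be the step found by a line search along the Newton direction in $\mathbb R^n$, $n\ge 2$. Take instead the step length
$$\frac{T}{\cos^2\omega+n^2\sin^2\omega},\qquad \omega \text{ uniformly distributed in }[0,\pi].$$
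If the initial Hessian is positive definite, the expected number of steps to relative accuracy $\varepsilon$ is at most a polynomial in $n$ times $\log(2/\varepsilon)$, plus one term that depends on the data. For rational data of length $L$ this term is $O(n\log L)$. With the exact or the Armijo line search, in contrast, $2^{\Omega(L)}$ steps may be needed for $n=2$ and degree six. The upper bound extends to the barrier method on bounded sets, without any compatibility condition between the polynomial and the self-concordant barrier. All bounds count Newton steps in exact arithmetic, and the exponent of $n$ is large.

The inverse of the above step length has an arcsine distribution. This distribution is known to accelerate gradient descent on quadratic and on separable functions; see Altschuler and Parrilo [2] and the references there. Their analysis of separable functions uses that the Hessians commute. Here no such structure is available, and a matrix factorization theorem of Wiener and Masani [13] takes its place.

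Section 2 defines the step and gives the example for the standard line searches. The two main theorems are proved in Section 3, and Section 4 lists what remains open.

### 1.1 Notation

The letters $C,c$ denote positive constants that depend only on the degree bound $d\ge2$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The Euclidean norm on $\mathbb C^n$ is $|\cdot|$. For a polynomial $f$ let
$$H(x):=D^2f(x),\qquad J_x(h):=f(x+h)-f(x)-Df(x)h,$$
also for complex arguments. The *gap* is $\gamma(x):=f(x)-\inf f$. If $H(x)\succ0$, the Newton decrement is $\lambda(x):=(\nabla f(x)^TH(x)^{-1}\nabla f(x))^{1/2}$.

## 2 Definition of the step length and an example

Unless stated otherwise, the following assumption is in force.

**Assumption 2.1** *The function $f$ is a convex polynomial of degree at most $d$ on $\mathbb R^n$, $n\ge2$, and its Hessian is positive definite at some point.*

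Every convex polynomial of degree at most $d$ satisfies
$$J_x(h)\ge \frac{h^TH(x)h}{4d^2}\qquad(x,h\in\mathbb R^n),\tag{1}$$
see [1, Lemma 5] and [12, Lemma 2.1]. Under Assumption 2.1, therefore, $f$ and all $J_x$ grow at least quadratically, and $f$ is strictly convex with a unique minimizer. If $H(x)\succ0$, minimizing the quadratic lower bound for $f$ gives
$$\gamma(x)\le d^2\lambda(x)^2.\tag{2}$$

**Definition 2.1** *Let $H(x)\succ0$ and $\nabla f(x)\ne0$. Set $u:=-H(x)^{-1}\nabla f(x)$ and $\varphi(t):=f(x+tu)$. Let $T$ be the largest number $2^k$, $k\in\mathbb Z$, with $\varphi'(T)\le0$. The* random Newton step *leads to*
$$x^+:=x+t_\omega u,\qquad t_\omega:=\frac{T}{\cos^2\omega+n^2\sin^2\omega},\tag{3}$$
*where $\omega$ is uniformly distributed in $[0,\pi]$ and independent of all earlier steps.*

The proofs use only that $\varphi'(T)\le0\le\varphi'(2T)$, so $T$ may also be the exact line search step.

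Since $0<t_\omega\le T$, each step reduces $f$. The polynomial $\det H(x+tu)$ has finitely many zeros, and $t_\omega$ has a density. Thus, almost surely, the step can be repeated indefinitely. An affine change of variables leaves $\varphi$ unchanged, and multiplying $f$ by a positive number leaves $T$ unchanged. For each $\omega$, the step is therefore fully affine invariant in the sense of [4].

The data of the problem will enter the bounds only through the following quantity.

**Definition 2.2** *For $H(x)\succ0$ and $\gamma>0$, let $R(x,\gamma)$ be the smallest number $R\ge1$ such that $J_x(h)\le R\gamma$ for all real $h$ with $h^TH(x)h\le\gamma$.*

**Remark 2.1** The number $R(x,\gamma(x))$ is fully affine invariant. It measures how much the Hessian at $x$ underestimates $f$.

Let $d$ be fixed, and let $f$ and $x$ be rational with total encoding length $L\ge n$. The derivatives of $f$ at $x$, the inverse of the smallest eigenvalue $\sigma$ of $H(x)$, and, by (2), the gap $\gamma=\gamma(x)$ are bounded by $2^{\mathrm{poly}(L)}$. The term of order $l\ge2$ of $J_x$ contributes at most $\|D^lf(x)\|\gamma^{l/2-1}\sigma^{-l/2}$ to $R$. Hence $\log(1+\log R)=O(\log L)$.

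### 2.1 An example

A standard line search may return again and again to points where the Hessian is nearly singular. Let $L$ be a large integer and set
$$\alpha:=2^{-L},\qquad\beta:=\frac{8\alpha}{15(2-\alpha)},\qquad m:=\frac8{15}+\beta,\qquad w:=\frac{(1+\alpha)m^2}{\beta},$$
so that $\alpha m=2\beta$. Consider $f(y,z):=P(y)+wG(z)$ with
$$P(y):=\frac{(1+\beta)y^2}2-\frac{y^4}6+\frac{y^6}{30},\qquad G(z):=\sum_{j=1}^6\frac{(-z)^j}j .$$
The encoding length is $O(L)$. The Hessian is positive definite everywhere, since
$$P''=(1-y^2)^2+\beta,\qquad G''=(1-z)^2+z^2(2-4z+5z^2).$$

**Proposition 2.1** *Let Newton's method start at $(1,0)$. Let it use the exact line search, or Armijo backtracking with trial steps $1,\frac12,\frac14,\dots$ and a fixed parameter $\sigma\in(0,\frac12)$. For large $L$, more than $2^{L/4}$ steps are needed to halve the gap.*

**Proof.** We have $G'(z)=-(1-z^6)/(1+z)$ and $\min G=-37/60$. It suffices to show that $0\le z\le2\alpha^{3/4}$ during the first $\lfloor\alpha^{-1/4}\rfloor$ steps.

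Consider such a $z$ and $y=1+\rho$ with $|\rho|\le\alpha^{12/5}$; the case $y=-(1+\rho)$ is symmetric. Write $O_*$ for $O(\alpha^{15/4})$. Then $P'(y)=m(1+\alpha\rho/2+O_*)$ and $P''(y)=\beta(1+O_*)$. The Newton direction has the components
$$u_y=-\frac2\alpha\Big(1+\frac{\alpha\rho}2+O_*\Big),\qquad u_z=(1+z)(1+O_*).$$
For $|\rho'|\le2\alpha^{12/5}$, the first coordinate reaches $-(1+\rho')$ at $t=\alpha+\alpha(\rho+\rho')/2+O_*$. There,
$$\varphi'(t)=\frac{m^2}\beta\Big(1+\frac{\alpha(\rho+\rho')}2-\frac{1+\alpha}{1+t}+O_*\Big)=\frac{m^2}\beta\big(\alpha(\rho+\rho')+O_*\big).$$
The exact line search therefore gives $\rho'=-\rho+O(\alpha^{11/4})$ and increases $z$ by at most $2\alpha$. Since $\alpha^{-1/4}\alpha^{11/4}=o(\alpha^{12/5})$, the claim follows by induction.

For the Armijo rule let $\rho=0$. The step $2\alpha$ leads to $y=-3$. It increases $P$ by more than $14$ and reduces $wG$ by less than $3$. It is rejected, and by convexity so are all longer steps. The step $\alpha$ leads to $y=-1$ and reduces $f$ by $\alpha w(1+o(1))$. It is accepted because $\lambda^2=2w(1+o(1))$. Again $z$ increases by at most $2\alpha$. □

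## 3 Polynomial complexity of the random Newton step

The analysis attaches to each point $x$ and each level $\delta>0$ a largest ellipsoid on which $J_x$ is bounded by $\delta$. A nearly singular Hessian makes these ellipsoids too large at small levels. We show that a random step increases their expected log-volume by at most a constant. We then show that a step with little progress in $f$ reduces the expected log-volume substantially on a whole range of levels. Integration over the levels gives a potential function.

For a point $x$ and a direction $u\neq0$ we write throughout
$$a(t):=u^TH(x+tu)u=\sum_{j=0}^{d-2}a_jt^j,\qquad \bar a(r):=\max_j|a_j|r^j\quad(r>0).$$
Since $a\ge0$, and since all norms on the univariate polynomials of degree at most $d$ are equivalent,
$$\bar a(r)\asymp\max_{|t|\le r}a(t)\asymp\frac1r\int_0^ra(t)\,dt\asymp\frac{J_x(\pm ru)}{r^2}.\tag{4}$$
Moreover, $\bar a(r)\le\bar a(\kappa r)\le\kappa^{d-2}\bar a(r)$ for $\kappa\ge1$.

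Similarly, every polynomial $p$ of degree at most $d$ in $n$ variables satisfies
$$\max_{h\in\mathbb C^n,\,|h|\le1}|p(h)|\le C\max_{h\in\mathbb R^n,\,|h|\le1}|p(h)|.\tag{5}$$
The constant is independent of $n$, as one sees by restricting $p$ to a plane containing $\operatorname{Re}h$ and $\operatorname{Im}h$.

### 3.1 Invariant frames

For $\delta>0$ let $\|\cdot\|_{x,\delta}$ be the norm on $\mathbb R^n$ with unit ball
$$K(x,\delta):=\{h\mid J_x(h)\le\delta,\ J_x(-h)\le\delta\}.$$

**Note 3.1** *Write $\|\cdot\|=\|\cdot\|_{x,\delta}$. For real vectors and $2\le l\le d$,*
$$|D^lf(x+v)[h_1,\dots,h_l]|\le C\delta(1+\|v\|)^{d-l}\|h_1\|\cdots\|h_l\|,\tag{6}$$
$$\|h\|_{x+v,\delta}\le C(1+\|v\|)^{d-2}\|h\|,\qquad \|h\|\le C(1+\|v\|)^{d^2}\|h\|_{x+v,\delta}.\tag{7}$$

**Proof.** For $\|h\|\le1$, the polynomial $t\mapsto J_x(th)$ is bounded by $\delta$ on $[-1,1]$, so its coefficients are bounded by $C\delta$. Polarization gives (6) for $v=0$, and Taylor expansion gives the general case.

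By (6), $J_{x+v}\le C\delta(1+\|v\|)^{d-2}$ on $K(x,\delta)$. Convexity yields the first part of (7). In particular, $1+\|v\|_{x+v,\delta}\le C(1+\|v\|)^{d-1}$. Exchanging $x$ and $x+v$ now gives the second part. □

**Definition 3.1** *A real $n\times n$ matrix $A$ is a* $\delta$-frame *at $x$ if $|J_x(Ah)|\le\delta$ for all $h\in\mathbb C^n$ with $|h|\le1$. Let*
$$V(x,\delta):=\max\{\log|\det A|\ \mid A\text{ is a }\delta\text{-frame at }x\}.$$

Frames are used only in the analysis. Normalizing a polynomial by an extremal linear map is a familiar device from invariant theory, see for example [5].

A $\delta$-frame maps the real unit ball into $K(x,\delta)$, and all small matrices are $\delta$-frames. Hence the maximum exists and is finite. Cauchy's estimate for the quadratic coefficient of $z\mapsto J_x(zAh)$ shows that every $\delta$-frame satisfies
$$A^TH(x)A\preceq2\delta I.\tag{8}$$

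**Proposition 3.1** *The function $V$ is continuous and has the following properties.*

*(a) For $0<\rho\le1$ we have $V(x,\delta)+\frac n2\log\rho\le V(x,\rho\delta)\le V(x,\delta)$.*

*(b) For all $v$ we have $V(x+v,\delta)\ge V(x,\delta)-Cn\|v\|_{x,\delta}$.*

*(c) Let $\tilde f$ also satisfy Assumption 2.1. If $\tilde J_x\le(1+\rho)J_x$ and $J_x\le(1+\rho)\tilde J_x$ on $\mathbb R^n$, then $|\tilde V(x,\delta)-V(x,\delta)|\le Cn\rho$.*

*(d) If $A$ is an invertible $\delta$-frame at $x$ and $0\ne v\in K(x,\delta)$, then*
$$V(x,\delta)\ge\log|\det A|+\log\big(c|A^{-1}v|/n\big).$$

**Proof.** The function $z\mapsto J_x(zAh)$ has a double zero at $0$. By the Schwarz lemma, $\sqrt\rho A$ is a $\rho\delta$-frame whenever $A$ is a $\delta$-frame. This proves the first inequality in (a), and the second is evident.

Suppose that $|\tilde J_x-J_x|\le\rho\delta$ on $K(x,\delta)$. By (5), every $\delta$-frame for $f$ is a $(1+C\rho)\delta$-frame for $\tilde f$. By (a),
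$$\tilde V(x,\delta)\ge V(x,\delta)-\tfrac n2\log(1+C\rho).$$
This and symmetry give (c). For (b) take $\tilde f=f(\cdot+v)$. By (6) we may use $\rho=C\|v\|(1+\|v\|)^d$, where $\|\cdot\|=\|\cdot\|_{x,\delta}$, and then $\log(1+C\rho)\le C\|v\|$. Continuity follows from (a), (b), and (7).

Part (d) follows John's argument [7]. Put $w:=A^{-1}v/|A^{-1}v|$ and $A':=(1-\frac1n)A+\sigma vw^T$ with $0<\sigma\le1$. For complex $h$ with $|h|\le1$, expand $J_x(A'h)$ in powers of $\sigma$ and apply (6) at $x$ to the real and imaginary parts. This gives
$$|J_x(A'h)|\le(1-\tfrac1n)^2\delta+C\sigma\delta .$$
Thus $A'$ is a $\delta$-frame for $\sigma=c/n$. Finally,
$$|\det A'|=(1-\tfrac1n)^{n-1}\big(1-\tfrac1n+\sigma|A^{-1}v|\big)|\det A|\ge\tfrac\sigma3|A^{-1}v|\,|\det A|.\qquad\square$$

### 3.2 Holomorphic frames

In Sections 3.2–3.4, the direction $u\ne0$ and the number $T>0$ are arbitrary. We define $x^+$ by (3) and set $\Omega:=\mathbb C\setminus[T/n^2,T]$.

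The following theorem of Wiener and Masani [13] is used. *Let $\Sigma$ be a measurable function on the unit circle with Hermitian positive definite values, such that $\Sigma$ and $\Sigma^{-1}$ are bounded. Then there is exactly one bounded holomorphic matrix function $Y$ on the unit disc such that $YY^*=\Sigma$ almost everywhere on the circle, $Y(0)$ is Hermitian positive definite, and $\log\det Y(0)$ is the mean value of $\frac12\log\det\Sigma$.* Its use for extending a family of ellipsoids from the boundary to the interior is known from complex interpolation [3].

**Proposition 3.2** *For every $\delta>0$ there is a bounded holomorphic matrix function $A$ on $\Omega$ with $A(\bar z)=\overline{A(z)}$ and the following properties.*

*(a) For real $t\in\Omega$, the matrix $A(t)$ is a $\delta$-frame at $x+tu$. For almost every $t\in[T/n^2,T]$, the boundary value $A(t)$ from the upper half plane is a $\delta$-frame at $x+tu$ multiplied on the right by a unitary matrix.*

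*(b) We have $\log|\det A(0)|\ge\mathbb E\,V(x^+,\delta)-3d$.*

*In particular,*
$$\mathbb E\,V(x^+,\delta)\le V(x,\delta)+3d.\tag{9}$$

**Proof.** The function
$$z(\zeta):=T\Big(\frac{n^2+1}2-\frac{n^2-1}4\big(\zeta+\zeta^{-1}\big)\Big)^{-1}$$
maps the unit disc conformally onto $\Omega\cup\{\infty\}$ and commutes with conjugation. It satisfies $z(0)=0$ and $z(e^{2\mathrm i\omega})=t_\omega$, and its pole is $\zeta_0:=(n-1)/(n+1)$.

Consider the pairs $(t,A)$ where $t\in[T/n^2,T]$ and $A$ attains $V(x+tu,\delta)$. By (7) and the continuity of $V$ they form a compact set, and all these matrices are invertible. Let $A_t$ be a measurable selection, for example the lexicographically smallest one.

Apply the theorem to $\Sigma(\zeta):=A_{z(\zeta)}A_{z(\zeta)}^T$. This function is real and satisfies $\Sigma(\bar\zeta)=\Sigma(\zeta)$, so uniqueness gives $Y(\bar\zeta)=\overline{Y(\zeta)}$. Define
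$$A(z(\zeta)):=b(\zeta)^d\,Y(\zeta),\qquad b(\zeta):=\frac{\zeta_0-\zeta}{1-\zeta_0\zeta}.$$
On the circle $|b|=1$. Hence the boundary values satisfy $AA^*=A_tA_t^T$, that is, $A_t^{-1}A$ is unitary.

Fix $h\in\mathbb C^n$ with $|h|\le1$ and consider
$$\zeta\mapsto J_{x+z(\zeta)u}\big(b(\zeta)^dY(\zeta)h\big).$$
Each term has degree at most $d-2$ in $z(\zeta)$ and contains the factor $b^{2d}$, which cancels the pole. The function is therefore bounded and holomorphic. Its boundary values have modulus at most $\delta$ almost everywhere, so the same bound holds in the disc. Since $A(t)$ is real for real $t\in\Omega$, this proves (a).

For (b), note that
$$\log|\det A(0)|=\mathbb E\,V(x^+,\delta)-dn\log\frac{n+1}{n-1},$$
and $n\log\frac{n+1}{n-1}\le2\log3<3$. □

Convexity gives information only at real points. The next observation converts such information into bounds on Taylor coefficients.

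**Note 3.2** *Let $q$ be a holomorphic vector or matrix function on $\Omega$ with $q(\bar z)=\overline{q(z)}$, and let $\|\cdot\|$ be a norm that is invariant under conjugation. Let $D\in\mathbb N$ and $0<r\le T/n^2$. Assume that $\|q(z)\|=O((1+|z|)^D)$, and that the boundary values from above satisfy*
$$\|q(t)\|\le M\max\{1,|t|/r\}^D$$
*for almost all real $t$. Then the Taylor coefficients of $q$ at $0$ satisfy $\|q_k\|\le2^DMr^{-k}$.*

**Proof.** The function $q(z)(r/(z+\mathrm ir))^D$ is bounded and holomorphic in the upper half plane, and its boundary values have norm at most $M$. By the maximum principle and symmetry, $\|q(z)\|\le2^DM$ for $|z|<r$. Now apply Cauchy's estimate. □

### 3.3 A degenerate direction

If $a(t)$ grows rapidly along the line, one expects the ellipsoids to shrink. Positive semidefiniteness along the line does not suffice for this. For example, the matrix $\begin{bmatrix}1+t^2&t\\t&1\end{bmatrix}$ has constant determinant although its first entry grows. The third step of the next proof controls such shearing by using convexity off the line.

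**Proposition 3.3** *Let $\Lambda\ge2$ and $\tau>0$ with $\Lambda\tau\le T/n^2$. Assume that for some $j$,*
$$\bar a(r)=|a_j|r^j\quad\text{for }\tau/\Lambda\le r\le\Lambda\tau,\qquad\text{and}\qquad\bar a(\tau/\Lambda)\ge\Lambda^2a(0).\tag{10}$$
*Then, at the level $\delta=\delta(\tau):=\max\{J_x(\tau u),J_x(-\tau u)\}$,*
$$\mathbb E\,V(x^+,\delta)\le V(x,\delta)-\frac{\log\Lambda}{2d}+\log(Cn).$$

**Proof.** Replacing $u,T,f$ by $\tau u,T/\tau,f/\delta$, we may assume $\tau=\delta=1$. Write $\|\cdot\|=\|\cdot\|_{x,1}$, with dual norm $\|\cdot\|_*$. Then $\|u\|\le1$, and $\bar a(1)\asymp1$ by (4).

For a complex matrix $X$ put
$$\|X\|:=\max\{|X^T\xi|\mid\xi\in\mathbb R^n,\ \|\xi\|_*\le1\}.$$
This norm is invariant under conjugation and under unitary factors on the right. For real $X$ it is the operator norm from $|\cdot|$ to $\|\cdot\|$. Take $A$ from Proposition 3.2, and set
$$\xi(z):=H(x+zu)u,\qquad q(z):=A(z)^T\xi(z)=\sum_{k\ge0}q_kz^k .$$
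The series converges for $|z|<\Lambda$. Estimates for real $t$ below are understood almost everywhere on $[T/n^2,T]$.

*Step 1: variation of $A$.* By Proposition 3.2(a) and (7),
$$\|A(t)\|\le C\max\{1,|t|\}^{d^2}\qquad(t\in\mathbb R).\tag{11}$$
Note 3.2 with $r=2$ gives a constant $C_1\ge1$, depending only on $d$, such that
$$\|A(t)-A(0)\|\le C_1|t|\qquad(|t|\le1).\tag{12}$$

*Step 2: a bound at the scale $\Lambda$.* Apply the Cauchy–Schwarz inequality for $H(x+tu)$ together with (8). For real $t$ this gives
$$|q(t)|\le\sqrt{2a(t)}\le C\Lambda^{j/2}\max\{1,|t|/\Lambda\}^d .$$
By Note 3.2 with $r=\Lambda$,
$$|q_k|\le C\Lambda^{j/2-k}.\tag{13}$$

*Step 3: a bound at the scale $1/\Lambda$.* Let $t$ and $h$ be real with $|t|\le1$ and $\|h\|\le1$. The polynomial
$$\psi(s):=u^TH(x+tu+sh)u$$
is nonnegative. By (6), $\psi$ and $\psi''$ are bounded by $C$ on $[-1,1]$. Hence $0\le\psi(0)+\psi'(0)s+Cs^2$ on this interval, which implies $|\psi'(0)|\le C\sqrt{\psi(0)}$. Since $\psi(0)=a(t)$ and $\psi'(0)=\xi'(t)^Th$, we obtain
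$$\|\xi'(t)\|_*\le C\sqrt{a(t)}.$$
The Cauchy–Schwarz inequality and (6) also give $\|\xi(0)\|_*\le C\sqrt{a(0)}$. Integrating and using (10),
$$\|\xi(t)\|_*\le C\Lambda^{-1}\sqrt{\bar a(1/\Lambda)}\le C\Lambda^{-1-j/2}\qquad(|t|\le1/\Lambda).$$
As $\xi$ is a polynomial of degree at most $d$, this bound extends to all real $t$ with an additional factor $C\max\{1,\Lambda|t|\}^d$. Together with (11),
$$|q(t)|\le C\Lambda^{-1-j/2}\max\{1,\Lambda|t|\}^{d+d^2}.$$
By Note 3.2 with $r=1/\Lambda$,
$$|q_k|\le C\Lambda^{k-1-j/2}.\tag{14}$$

*Step 4: the frame $A(0)$ can be enlarged.* The smaller of the bounds (13) and (14) is $C\Lambda^{-1/2-|k-(j+1)/2|}$. Summation over $k$ gives
$$|q(t)|\le C\Lambda^{-1/2}\qquad(|t|\le1).$$
The matrix $A(0)$ is invertible by Proposition 3.2(b). Put
$$\ell:=\max\{|A(0)^{-1}v|\mid\|v\|\le1\}.$$
Then $\ell\ge1$, because $\|A(0)\|\le1$. For real $t$ with $|t|\le t_0:=1/(2C_1\ell)$, relation (12) shows that $A(0)^{-1}A(t)-I$ has Euclidean operator norm at most $\frac12$. Thus $|A(t)^{-1}u|\le2\ell$, and
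$$a(t)=q(t)^TA(t)^{-1}u\le C\ell\Lambda^{-1/2}\qquad(|t|\le t_0).$$
On the other hand, by (4),
$$\max_{|t|\le t_0}a(t)\ge c\,t_0^{d-2}\,\bar a(1)\ge c\,\ell^{2-d}.$$
Hence $\ell^{d-1}\ge c\Lambda^{1/2}$, and so $\ell\ge c\Lambda^{1/(2d)}$. Proposition 3.1(d) gives
$$V(x,1)\ge\log|\det A(0)|+\log(c\ell/n),$$
and the claim follows from Proposition 3.2(b). □

### 3.4 A potential function

Let $C_0\ge2$ be a sufficiently large constant depending only on $d$, and set
$$\theta_0:=(C_0n)^{-24d^3},\qquad S:=\log(1/\theta_0),\qquad\eta:=\frac1{1200d^5}.$$
In the proofs below, the constants $C,c$ do not depend on $C_0$. For $\gamma>0$ define
$$U(x,\gamma):=\int_S^\infty\Big(V(x,\gamma e^{-s})+\frac{ns}2-V(x,\gamma)\Big)\frac{ds}{s^2}.$$
By Proposition 3.1(a), the bracket lies between $0$ and $ns/2$. In particular $U\ge0$. The same proposition gives
$$U(x,\gamma')\le U(x,\gamma)+\tfrac n2\log(\gamma/\gamma')\qquad(0<\gamma'\le\gamma).\tag{15}$$

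**Note 3.3** *If $H(x)\succ0$ and $R=R(x,\gamma)$, then $U(x,\gamma)\le Cn\big(1+\log(1+\log R)\big)$.*

**Proof.** By convexity and (5), the matrix $cR^{-1}\gamma^{1/2}H(x)^{-1/2}$ is a $\gamma$-frame. By (8),
$$V(x,\delta)\le\tfrac n2\log(2\delta)-\tfrac12\log\det H(x)$$
for all $\delta$. So the bracket is also at most $n\Gamma$, where $\Gamma:=C+\log R\ge1$. The claim follows from
$$\int_1^\infty\min\{ns/2,\,n\Gamma\}\,\frac{ds}{s^2}\le\frac n2\log\Gamma+n.\qquad\square$$

**Proposition 3.4** *Let $H(x)\succ0$ and $\gamma>0$. Put $\lambda^2:=a(0)$ and $\theta:=T\lambda^2/\gamma$, and assume*
$$\int_0^Ta(t)\,dt\le4\lambda^2.\tag{16}$$

*(a) Then $\mathbb E\,U(x^+,\gamma)\le U(x,\gamma)+Cn(1+\theta)$.*

*(b) If in addition*
$$\int_0^{2T}a(t)\,dt\ge\frac{\lambda^2}4,\qquad\gamma\le d^2\lambda^2,\qquad\theta\le\theta_0,\tag{17}$$
*then $\mathbb E\,U(x^+,\gamma)\le U(x,\gamma)-2\eta$.*

**Proof.** By (4) and (16), $T^2\bar a(T)\le C\theta\gamma$. Hence $J_x(\pm\kappa Tu)\le C\max\{\kappa,\kappa^d\}\theta\gamma$ for $\kappa>0$, and so $\|Tu\|_{x,\gamma}\le C(\theta+\theta^{1/d})$.

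The integrand of $U$ is nonnegative, so expectation and integration may be exchanged. Proposition 3.1(b) gives
$$\mathbb E\,U(x^+,\gamma)-U(x,\gamma)\le Cn(\theta+\theta^{1/d})+\int_S^\infty\big(\mathbb E\,V(x^+,\gamma e^{-s})-V(x,\gamma e^{-s})\big)\frac{ds}{s^2}.\tag{18}$$
By (9), the integral is at most $3d/S$. This proves (a).

Now assume (17). Then $T^2\bar a(T)\asymp\theta\gamma$ and $T\le d^2\theta$, so that $\bar a(T)\ge c\,a(0)/\theta$. Set
$$\Lambda:=\theta^{-1/(6d^2)}\ge(C_0n)^{4d}.$$

We first find a range of values $\tau$ to which Proposition 3.3 applies. The function $\bar a$ is a maximum of at most $d-1$ monomials, so it has at most $d-2$ break points. Among the intervals
$$[T\Lambda^{-6k},\,T\Lambda^{-6(k-1)}],\qquad1\le k\le d-1,$$
there is therefore one, say $[r,\Lambda^6r]$, on which $\bar a$ is a single monomial. Its degree $j$ is at least one, because for large $C_0$
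$$\bar a(r)\ge\Lambda^{-6(d-1)(d-2)}\bar a(T)\ge c\,\Lambda^{6d^2-6(d-1)(d-2)}a(0)>a(0).$$
For every $\tau\in[\Lambda^3r,\Lambda^4r]$ it follows that
$$\bar a(\tau/\Lambda)\ge\Lambda^2\bar a(r)\ge\Lambda^2a(0),\qquad\Lambda\tau\le T/\Lambda\le T/n^2 .$$
Thus Proposition 3.3 applies, and for large $C_0$ it gives
$$\mathbb E\,V(x^+,\delta(\tau))-V(x,\delta(\tau))\le-\frac{\log\Lambda}{4d}.\tag{19}$$

Next we locate these levels. By (4), $\delta(\tau)\asymp\tau^2\bar a(\tau)$, and hence
$$c(\tau/T)^d\,\theta\gamma\le\delta(\tau)\le C(\tau/T)^2\,\theta\gamma .$$
Since $\Lambda^{9-6d}\le\tau/T\le\Lambda^{-2}$, we have $\theta^2\gamma\le\delta(\tau)\le\theta\gamma$ for large $C_0$. The function $\delta(\tau)$ is continuous, and $\delta(\Lambda^4r)\ge\Lambda\,\delta(\Lambda^3r)$ by convexity. The values $s=\log(\gamma/\delta(\tau))$ therefore cover an interval of length at least $\log\Lambda$ inside $[S,\,12d^2\log\Lambda]$.

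Use (19) on this interval and (9) elsewhere. The right hand side of (18) is then at most
$$Cn\theta_0^{1/d}+\frac{3d}S-\frac{(\log\Lambda)^2}{4d\,(12d^2\log\Lambda)^2}=Cn\theta_0^{1/d}+\frac{3d}S-\frac1{576d^5}.$$
The first two terms tend to zero as $C_0\to\infty$, uniformly in $n$. This proves (b). □

The number $\theta$ also measures the progress of the step. Let $\varphi$ be convex with $\varphi'(0)=-\lambda^2$, $\varphi'(T)\le0$, and $\varphi''\le4a$ on $[0,T]$. If (16) holds, then $\varphi''\le C\lambda^2/T$ on $[0,T]$ by (4). So $\varphi'\le-\lambda^2/2$ on $[0,cT]$. Since $\varphi$ is nonincreasing on $[0,T]$ and $t_\omega\ge T/n^2$,
$$\varphi(0)-\varphi(T)\ge c\,\theta\gamma,\qquad\varphi(0)-\varphi(t_\omega)\ge c\,\theta\gamma/n^2 .\tag{20}$$

### 3.5 Unconstrained minimization

**Theorem 3.1** *Let $f$ be a convex polynomial of degree at most $d$ on $\mathbb R^n$, $n\ge2$. Let $x^{(0)}$ satisfy $H(x^{(0)})\succ0$ and $\gamma_0:=\gamma(x^{(0)})>0$, and put $R:=R(x^{(0)},\gamma_0)$. Let $x^{(1)},x^{(2)},\dots$ be generated by random Newton steps. For $0<\varepsilon<1$, the first index $N$ with $\gamma(x^{(N)})\le\varepsilon\gamma_0$ satisfies*
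$$\mathbb E\,N\le C\,n^{24d^3+3}\log(2/\varepsilon)+C\,n\log(1+\log R),$$
*where $C$ depends only on $d$.*

**Proof.** Put $g(x):=\max\{\gamma(x),\varepsilon\gamma_0/2\}$. For a number $M>0$ to be chosen, let
$$W(x):=U(x,g(x))+\Big(M+\frac n2\Big)\log\frac{2g(x)}{\varepsilon\gamma_0}\ \ge0.$$

Consider an iterate $x$ with $\gamma:=\gamma(x)>\varepsilon\gamma_0$. For the Newton direction we have $\varphi''=a$ and $a(0)=-\varphi'(0)=\lambda(x)^2$. The inequalities $\varphi'(T)\le0\le\varphi'(2T)$ give (16) and the first condition in (17). The second condition in (17) is (2).

The first inequality in (20) shows that $\theta\le C$. The second then gives $\log(\gamma/g(x^+))\ge c\,\theta/n^2$. By (15),
$$\mathbb E\,W(x^+)-W(x)\le\mathbb E\,U(x^+,\gamma)-U(x,\gamma)-cM\theta/n^2 .$$
If $\theta\le\theta_0$, the right hand side is at most $-2\eta$ by Proposition 3.4(b). Otherwise it is at most $Cn-cM\theta_0/n^2$ by Proposition 3.4(a). Choose $M:=Cn^3/\theta_0$ with $C$ large. Then in both cases
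$$\mathbb E\,W(x^+)\le W(x)-\eta .$$

Summing these conditional estimates and using $W\ge0$ gives $\eta\,\mathbb E\min\{N,k\}\le W(x^{(0)})$ for all $k$. Let $k\to\infty$ and bound $W(x^{(0)})$ by Note 3.3. □

In particular, the iterates converge to the minimizer almost surely. By Remark 2.1, the gap in the example of Section 2.1 is halved after $O(\log L)$ random Newton steps in expectation.

### 3.6 The barrier method

Let $Q\subset\mathbb R^n$ be a bounded open convex set with a self-concordant barrier $B$ of parameter $\nu\ge1$. The following standard facts are used [9, 11]. For $x\in Q$ we have $D^2B(x)\succ0$. Put $r:=(v^TD^2B(x)v)^{1/2}$. If $r<1$, then $x+v\in Q$ and
$$(1-r)^2D^2B(x)\preceq D^2B(x+v)\preceq(1-r)^{-2}D^2B(x).\tag{21}$$
Whenever $x+v\in Q$,
$$B(x+v)\ge B(x)+DB(x)v+r-\log(1+r),\qquad B(x+v/2)\le B(x)+\nu\log2 .\tag{22}$$

Let $f$ be any convex polynomial of degree at most $d$ on $\mathbb R^n$; its Hessian may now be singular everywhere. Put $F_\mu:=f/\mu+B$. Starting from $x^{(0)}\in Q$ and $\mu_0>0$, repeat the following, where $\lambda$, $u$, and $\varphi$ refer to $F_\mu$ at the current point $x$:

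1. If $\lambda\le\frac12$, replace $\mu$ by $\mu/2$.
2. Otherwise, let $T$ be the largest number $2^k$, $k\in\mathbb Z$, with $T\lambda\le\frac14$ and $\varphi'(T)\le0$, and take the step (3).

For the analysis, let $p_{x,\mu}$ be the sum of $f/\mu$ and the second order Taylor polynomial of $B$ at $x$. It satisfies Assumption 2.1, and it has the same gradient and Hessian at $x$ as $F_\mu$.

**Theorem 3.2** *Let $n\ge2$, and let $Q$, $B$, and $f$ be as above. Put $\Delta:=F_{\mu_0}(x^{(0)})-\min F_{\mu_0}$, and let $R:=R(x^{(0)},1)$ be formed with the polynomial $p_{x^{(0)},\mu_0}$. The number $N$ of Newton steps before the $m$-th reduction of $\mu$ satisfies*
$$\mathbb E\,N\le C\,n^{24d^3+3}(\Delta+\nu m)+C\,n\log(1+\log R).$$
*At that reduction, $f(x)-\inf_Qf\le C\nu\,2^{-m}\mu_0$. The constant $C$ depends only on $d$.*

**Proof.** Let $U_{x,\mu}$ denote $U(x,1)$ formed with $p_{x,\mu}$. Set
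$$W:=U_{x,\mu}+M\big(F_\mu(x)-\min F_\mu\big)+M'm'\ \ge0,$$
where $m'$ is the number of reductions still to be made, and $M,M'$ are chosen below.

*Newton steps.* Form $a$ with $p_{x,\mu}$, and take $\gamma=1$, so that $\theta=T\lambda^2$. Since $u^TD^2B(x)u\le\lambda^2$ and $2T\lambda\le\frac12$, relation (21) gives $a/4\le\varphi''\le4a$ on $[0,2T]$. Hence (16) and (20) hold.

Because $\lambda>\frac12$, we have $1\le d^2\lambda^2$ and $T\lambda\le2\theta$. If $\theta\le\theta_0$, then $2T\lambda\le\frac14$. The maximality of $T$ then gives $\varphi'(2T)>0$, so (17) holds.

After the step, $p_{x,\mu}$ is replaced by $p_{x^+,\mu}$. By (21), the functions $J_{x^+}$ of these two polynomials agree up to a factor $1+CT\lambda$. By Proposition 3.1(c), the replacement changes $U$ by at most $Cn\theta$.

Proposition 3.4 and (20) now bound the expected change of $W$ by
$$-2\eta+Cn\theta_0\quad\text{if }\theta\le\theta_0,\qquad\qquad Cn(1+\theta)-cM\theta/n^2\quad\text{if }\theta>\theta_0 .$$
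Both bounds are at most $-\eta$ if $C_0$ is large and $M:=Cn^3/\theta_0$ with $C$ large.

*Reductions of $\mu$.* Let $\lambda\le\frac12$ and $x+v\in Q$. Let $r$ be as above and put $\rho:=(v^TD^2f(x)v/\mu)^{1/2}$. By (1) and (22),
$$F_\mu(x+v)-F_\mu(x)\ge-\frac{r+\rho}2+\frac{\rho^2}{4d^2}+r-\log(1+r)\ge-C.$$
Apply this at the midpoint of $x$ and any $y\in Q$. Convexity of $f$ and the second inequality in (22) give
$$f(x)-f(y)\le2\mu(\nu\log2+C)\le C\nu\mu .$$
This proves the asserted accuracy. It also shows that
$$F_{\mu/2}(x)-F_{\mu/2}(y)=F_\mu(x)-F_\mu(y)+\frac{f(x)-f(y)}\mu\le C\nu .$$
By Proposition 3.1(c), halving $\mu$ changes $U_{x,\mu}$ by at most $Cn$. With $M':=C(n+M\nu)$, a reduction therefore does not increase $W$.

As in the proof of Theorem 3.1, $\eta\,\mathbb E\,N$ is at most the initial value of $W$. Note 3.3 completes the proof. □

## 4 Conclusion

By [4], affine invariance leaves a second order method without memory only the choice of its step length. For convex polynomials of fixed degree and a positive definite initial Hessian, one random choice of this length gives an expected iteration bound that is polynomial in $n$ and linear in $\log(2/\varepsilon)$. The data enter only through an additive double logarithm. The same choice allows such polynomials as objectives in the barrier method on bounded sets.

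The exponent $24d^3+3$ has not been optimized and gives no practical estimate. It remains open what the best exponent is, whether the term involving $R$ can be removed, and whether an efficiently computable deterministic step length has the same guarantees.
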